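# On the Size of Linear Descriptions of the Stability Region of Multi-Queue Multi-Server Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear inequalities are needed to describe the stability region of a multi-queue multi-server (MQMS) system exactly, when auxiliary variables and equations are allowed. The system has $N\ge2$ queues, any number of servers, and link capacities in $\{0,\dots,M\}$. Time slots are i.i.d., and links may be arbitrarily correlated. Known general descriptions use at least on the order of $D=(M+1)^N$ inequalities. We give an explicit description with at most $N(M+2)\sqrt D$ inequalities for every channel distribution. For fixed $N$, a second construction replaces the factor $N(M+2)$ by one that is polylogarithmic in $M$ and logarithmic in the ratio of the largest to the smallest positive probability of a capacity vector. We also show that almost every distribution needs at least $\frac54\sqrt D-N$ inequalities.

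## I. Introduction

A wireless network can keep its queues stable only for certain arrival rate vectors. The closure $\Lambda$ of the set of these vectors is its *stability region*. This region is the feasible set in fairness problems of the form

$$
\text{maximize }\sum_{n=1}^N f_n(r_n)\quad\text{subject to } r\in\Lambda,\quad 0\le r_n\le\lambda_n, \tag{1}
$$

where $\lambda_n$ and $r_n$ are the offered and admitted rates of user $n$, and $f_n$ is a concave utility. To write down (1), one needs constraints that describe $\Lambda$. Our aim is to find how few linear constraints can do this for MQMS systems, which model access networks with orthogonal subchannels. We write $N$ for the number of queues, $K$ for the number of servers, and $M$ for the largest link capacity. One server can then see

$$D=(M+1)^N$$

different vectors of link capacities.

Stability regions of such systems were studied in [1]–[6]. In [3], Tassiulas and Ephremides introduced the region for constrained queueing networks. In [4], they described it by $2^N-1$ load inequalities for one server with ON-OFF links. In [1], [2], Halabian, Lambadaris and Lung treated general $K$ and $M$. Their main theorem describes $\Lambda$ by one inequality for each vector in a finite set $\widehat V$. In [5], the single-server region was described through static policies, which takes $ND$ nonnegative variables when all capacity vectors occur. Recently, Soprano-Loto, Ayesta and Verloop [6] identified that description with a generalized network flow. Under a non-degeneracy assumption, they also obtained the minimal description without auxiliary variables. Such a minimal description can be very long: for $M\ge 2$, there can be $N!\,(M^2/8)^{N-1}$ facets or more (Proposition 1).

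Descriptions with auxiliary variables were studied in [7]–[13]. Border's inequalities for auctions [7] lead to a description of $\Lambda$ with about $D$ inequalities (see Lemma 3). If the links of each server are independent, the construction in [8] gives one of polynomial size. We know of no earlier bound below order $D$ for general $N$ and arbitrary distributions. For $N=2$, Shitov's theorem on polygons [10] gives $O(M^{4/3})$. In [11], random polytopes of fixed dimension were described by about the square root of their number of vertices.

In this paper, we show that about $\sqrt D$ inequalities are the right number, in the following sense.

1. For all $N\ge2$, $M$, $K$ and every channel distribution, an explicit system with at most $N(M+2)\sqrt D$ inequalities describes $\Lambda$ (Theorem 1).
2. For fixed $N$ and $M\ge2$, $O(M^{N/2}\log(\kappa M)\log^{N+3}M)$ inequalities suffice. Here $\kappa$ is the ratio of the largest to the smallest positive probability of a capacity vector at a uniformly chosen server. For fixed $N\ge3$ and any $\kappa$, $O(M^{N/2+N/(4N-6)}\log^{N+3}M)$ suffice (Theorem 2).
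3. Almost every distribution needs at least $\frac54\sqrt D-N$ inequalities (Theorem 3).

The first construction splits the queues into two halves, in the spirit of the meet-in-the-middle method [14]. The second reuses the same variables on different parts of the boundary of $\Lambda$, an idea taken from [10], [11]. We share scheduling decisions between these parts, and combine a bound on the number of decisions that matter (Lemma 6) with two-level hashing [15]. This goes below the square root of the number of facets, which can be of order $M^{N-1}$, when $N\ge3$ and $\kappa$ is moderate. The lower bound uses the parameter-counting method of [12], [13].

Section II presents the model, and Section III collects background on stability and polytopes. Section IV contains the results and their proofs. Section V concludes the paper.

## II. Model Description

Inequalities between vectors are entrywise, $e_n$ is the $n$th unit vector, and $\underline 1$ is the all-ones vector. The restriction of a vector $c$ to an index set $S$ is $c_S$. Logarithms without a base are natural.

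Time is slotted. There are $K\ge1$ servers and a set $\mathcal N=\{1,\dots,N\}$ of queues, with $N\ge2$. In slot $t$, server $k$ can remove $C_{n,k}(t)\in\mathcal M=\{0,\dots,M\}$ packets from queue $n$, where $M\ge1$. The scheduler observes the matrix $C(t)$ and the queue lengths $X(t-1)$, and gives each server to one queue. Let $I_{n,k}(t)$ be $1$ if queue $n$ receives server $k$, and $0$ otherwise. With $A_n(t)$ arrivals at queue $n$, and $X(0)=0$,

$$
X_n(t)=\Big(X_n(t-1)-\sum_{k}C_{n,k}(t)I_{n,k}(t)\Big)^++A_n(t).
$$

The processes $C(t)$ and $A(t)$ are i.i.d. over time and independent of each other. Arrivals have mean $\lambda$ and finite second moments. The distribution $\pi$ of $C(t)$ is arbitrary, except that each queue has a nonzero link with positive probability. Independence over time is used only in Theorem A below. Our bounds concern the polytope (3), so they apply whenever that polytope is the stability region.

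For $c\in\mathcal M^N$, define the *weight*

$$
w(c)=\sum_{k=1}^K\Pr\big(\text{column $k$ of $C(t)$ equals }c\big).
$$

The weight of a set is the sum of the weights of its members. Let $\kappa$ be the ratio of the largest weight $w(c)$ to the smallest positive one. Since the servers can be allocated separately, the largest mean $\alpha$-weighted service rate is

$$
h(\alpha)=\sum_{c\in\mathcal M^N}w(c)\max_n\alpha_nc_n,\qquad\alpha\in\mathbb R_+^N. \tag{2}
$$

We set

$$
\Lambda=\{\lambda\in\mathbb R_+^N:\ \alpha\cdot\lambda\le h(\alpha)\text{ for all }\alpha\in\mathbb R_+^N\}. \tag{3}
$$

## III. Background

### A. Strong Stability

**Definition 1.** The system is *(strongly) stable* if $\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_nE[X_n(\tau)]<\infty$.

The Maximum Weight (MW) policy gives server $k$ to a queue that maximizes $X_n(t-1)C_{n,k}(t)$. The following known result shows that (3) is the stability region.

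**Theorem A** ([1], [2]; see also [17]).

1. If some policy makes the system stable, then $\lambda\in\Lambda$.
2. If $\lambda+\eta\underline1\in\Lambda$ for some $\eta>0$, then the system is stable under MW.
3. In (3), it suffices to let $\alpha$ range over a set $\widehat V$ of nonzero vectors in $\{0,1,\dots,M^{N-1}\}^N$.

### B. Polytopes and Their Linear Descriptions

**Definition 2.** A *linear description* of a polytope $P$ is a system of linear equations and inequalities in variables $(x,z)$ that has a solution $z$ exactly when $x\in P$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system [9].

The extension complexity of a Cartesian product or a Minkowski sum is at most the sum of those of its parts. For nonempty polytopes, Balas's theorem [16] gives

$$
\operatorname{xc}\Big(\operatorname{conv}\bigcup_iP_i\Big)\le\sum_i\big(\operatorname{xc}(P_i)+1\big). \tag{4}
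$$

A set $P\subseteq\mathbb R_+^N$ is *down-closed* if $0\le x'\le x\in P$ implies $x'\in P$. A nonempty compact convex down-closed set is determined by its support function on $\mathbb R_+^N$. Hence

$$
\Lambda=\sum_cw(c)\operatorname{conv}\{0,c_1e_1,\dots,c_Ne_N\}. \tag{5}
$$

This is the Minkowski sum representation studied in [6]. It shows why auxiliary variables are needed.

**Proposition 1.** Let $M\ge2$, and suppose all weights are positive. Let $\Phi_M$ be the number of distinct fractions $m/m'>1$ with $m,m'\in\{1,\dots,M\}$. Then $\Lambda$ has at least $N!\,\Phi_M^{N-1}\ge N!\,(M^2/8)^{N-1}$ facets.

*Proof.* Order the queues. For each consecutive pair $i,j$, choose such a fraction as the value of $\alpha_j/\alpha_i$. Different choices give nonproportional positive vectors $\alpha$.

The face of $\Lambda$ that maximizes $\alpha$ is the sum of the corresponding faces in (5). If $\alpha_j/\alpha_i=m/m'$, the term $c=me_i+m'e_j$ contributes a segment parallel to $me_i-m'e_j$. These $N-1$ directions are independent, so the face is a facet.

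Finally, $\sum_{p\text{ prime}}p^{-2}<1/2$, so at least $M^2/2$ pairs in $\{1,\dots,M\}^2$ are coprime. Thus $\Phi_M\ge(M^2/2-1)/2\ge M^2/8$. ∎

### C. Priority Rules

A vector $\beta$ with positive entries defines a *priority rule* $\nu$. For nonempty $S\subseteq\mathcal N$ and $v\in\mathcal M^S$, let $\nu_S(v)$ be the smallest $n\in S$ that maximizes $\beta_nv_n$. We write $\nu(c)$ for $\nu_{\mathcal N}(c)$. Then

$$
\nu(c)\in S\quad\Longrightarrow\quad\nu_S(c_S)=\nu(c). \tag{6}
$$

A rule depends only on how each ratio $\beta_i/\beta_j$ compares with at most $M^2$ fractions. There are therefore at most $(2M^2+1)^{N^2}$ rules. Giving each server with capacity vector $c$ to queue $\nu(c)$ yields the mean service rates

$$R^\nu_n=\sum_{c:\,\nu(c)=n}w(c)c_n .$$

**Lemma 1.** A convex down-closed set that contains every $R^\nu$ contains $\Lambda$.

*Proof.* Let $P$ consist of the nonnegative vectors lying below some convex combination of the $R^\nu$. It is a down-closed polytope contained in $\Lambda$. If $\beta$ defines $\nu$, then $\beta\cdot R^\nu=h(\beta)$. So the support function of $P$ equals $h$ on positive vectors, and by continuity on $\mathbb R_+^N$. Hence $P=\Lambda$. ∎

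## IV. Short Necessary and Sufficient Conditions for Stability

### A. Necessary Conditions

Split $\mathcal N$ into sets $\mathcal N_1$ and $\mathcal N_2$ of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. For $\theta\in\mathcal M^{\mathcal N_1}$ and $v\in\mathcal M^{\mathcal N_2}$, define the constants

$$
F(\theta,v)=w\{c:\ c_{\mathcal N_1}\le\theta,\ c_{\mathcal N_2}=v\},\qquad G(\theta)=w\{c:\ c_{\mathcal N_1}\not\le\theta\}.
$$

We use real variables $y_{n,m}$ for $n\in\mathcal N$ and $0\le m<M$, and put $y_{n,M}=0$. We also use variables $p_{v,j}$ and $u_{\theta,j}$ for $j\in\mathcal N_2$. The conditions below are imposed for all $\theta$, $v$, $n\in\mathcal N$, $j\in\mathcal N_2$ and $m\in\mathcal M$:

$$
\lambda_n=y_{n,0}+\dots+y_{n,M-1},\qquad\lambda_n\ge0, \tag{7a}
$$

$$
p_{v,j}\ge0,\qquad\sum_{j'\in\mathcal N_2}p_{v,j'}=1, \tag{7b}
$$

$$
y_{j,m}\le u_{\theta,j}+\sum_{v:\,v_j>m}F(\theta,v)\,p_{v,j}, \tag{7c}
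$$

$$
\sum_{i\in\mathcal N_1}y_{i,\theta_i}+\sum_{j'\in\mathcal N_2}u_{\theta,j'}=G(\theta). \tag{7d}
$$

One may read $y_{n,m}$ as the mean number of servers that queue $n$ receives at a capacity above $m$. The second half of the queues nominates queue $j$ with probability $p_{v,j}$ when its capacities are $v$. The first half enters only through the thresholds $\theta$. The saving arises because no variable or constraint is indexed by both $\theta$ and $v$.

**Lemma 2.** If $\lambda\in\Lambda$, then (7) has a solution.

*Proof.* We may replace "$=$" by "$\le$" in (7d), since raising $u_{\theta,j}$ preserves (7c). After this change, lowering $y_{n,0}$ preserves (7c) and (7d). The feasible vectors $\lambda$ thus form a convex down-closed set. By Lemma 1, it suffices to treat $\lambda=R^\nu$.

Let $p_{v,j}$ be $1$ if $j=\nu_{\mathcal N_2}(v)$ and $0$ otherwise, and put

$$
y_{n,m}=w\{c:\nu(c)=n,\ c_n>m\},\qquad u_{\theta,j}=w\{c:\nu(c)=j,\ c_{\mathcal N_1}\not\le\theta\}.
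$$

Conditions (7a) and (7b) hold by construction.

For (7c), take a vector $c$ counted in $y_{j,m}$. If $c_{\mathcal N_1}\not\le\theta$, it is counted in $u_{\theta,j}$. Otherwise it is counted in $F(\theta,v)$ for $v=c_{\mathcal N_2}$. In that case $v_j>m$, and $p_{v,j}=1$ by (6).

The terms on the left of (7d) count disjoint sets, because they have different values of $\nu(c)$. Each of these sets lies in $\{c:c_{\mathcal N_1}\not\le\theta\}$. Their total weight is therefore at most $G(\theta)$. ∎

### B. Sufficient Conditions

The inequalities in the next lemma are those of Border [7], restricted to threshold sets. The proof is the usual integration over level sets [18].

**Lemma 3.** Suppose that (7a) holds and that

$$
\sum_{n\in\mathcal N}y_{n,\theta_n}\le w\{c:c\not\le\theta\}\qquad\text{for all }\theta\in\mathcal M^N. \tag{8}
$$

Then $\lambda\in\Lambda$.

*Proof.* Let $\alpha$ have positive entries. For $\tau\ge0$, put $\theta_n(\tau)=\min\{M,\lfloor\tau/\alpha_n\rfloor\}$. By (7a),

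$$\int_0^\infty y_{n,\theta_n(\tau)}\,d\tau=\alpha_n\lambda_n.$$

Also, $c\not\le\theta(\tau)$ exactly when $\tau<\max_n\alpha_nc_n$. Integrating (8) along $\theta(\tau)$ gives $\alpha\cdot\lambda\le h(\alpha)$. Continuity extends this to all $\alpha\ge0$. ∎

**Lemma 4.** Every solution of (7) satisfies (8).

*Proof.* Fix $\theta\in\mathcal M^N$, and let $\theta'=\theta_{\mathcal N_1}$. Add (7d) for $\theta'$ to the inequalities (7c) with indices $(\theta',j,\theta_j)$, $j\in\mathcal N_2$. This gives

$$
\sum_ny_{n,\theta_n}\le G(\theta')+\sum_vF(\theta',v)\sum_{j:\,v_j>\theta_j}p_{v,j}.
$$

The inner sum is at most $1$, and it is empty when $v\le\theta_{\mathcal N_2}$. The right side is therefore at most

$$
w\{c:c_{\mathcal N_1}\not\le\theta'\}+w\{c:c_{\mathcal N_1}\le\theta',\ c_{\mathcal N_2}\not\le\theta_{\mathcal N_2}\}=w\{c:c\not\le\theta\}.\qquad∎
$$

**Theorem 1.** For every channel distribution, system (7) is a linear description of $\Lambda$. In particular, if the MQMS system is stable under some policy, then (7) is feasible. If (7) is feasible for $\lambda+\eta\underline1$ with some $\eta>0$, then the system is stable under MW. Moreover,

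$$
\operatorname{xc}(\Lambda)\le N+N_2(M+1)^{N_2}+N_2(M+1)^{N_1+1}\le N(M+2)\sqrt D. \tag{9}
$$

*Proof.* The first three assertions follow from Lemmas 2–4 and Theorem A. The middle expression in (9) counts the inequalities in (7a), (7b) and (7c). For even $N$, it equals $N+\frac N2(M+2)\sqrt D$. For odd $N$, it equals $N+(N+1)\sqrt{M+1}\sqrt D$, and $N+1\le N\sqrt{M+1}$ because $N\ge3$. In both cases it is at most $N+N(M+1)\sqrt D$. ∎

The numbers of variables and equations in (7) are also $O(NM\sqrt D)$. Taking $M=1$ gives the following.

**Corollary 1.** For ON-OFF channels with any joint distribution, the $2^N-1$ load inequalities of [1], [4] can be replaced by a linear description with at most $3N\,2^{N/2}$ inequalities.

Table I compares the sizes in three cases.

**Table I.** Numbers of inequalities.

| $(N,M)$ | Facets when all weights are positive | $D$ | System (7) | Lower bound of Theorem 3 |
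|---|---|---|---|---|
| $(9,3)$ | $>2.3\times10^{9}$ | $262{,}144$ | $10{,}249$ | $631$ |
| $(15,3)$ | $>6.2\times10^{18}$ | $\approx1.1\times10^{9}$ | $1{,}048{,}591$ | $40{,}945$ |
| $(9,15)$ | $>2.3\times10^{20}$ | $\approx6.9\times10^{10}$ | $10{,}485{,}769$ | $327{,}671$ |

### C. Systems with Many Capacity Levels

When $N$ is fixed, the factor $M+2$ in (9) is a fixed power of $D$. We now reduce it by a different construction. In this subsection $M\ge2$, and constants in $O(\cdot)$ depend only on $N$. The arguments apply to (2) and (3) for any nonnegative weights $w$ that are not all zero.

We cover the relevant directions $\alpha$ by small boxes. Within a box, the best allocation is known except at near ties. One shared table resolves the near ties of all boxes. For each priority rule only a small part of the table has to be correct, and this lets us compress the table.

**Cells.** Fix $\delta\in[1/M,1]$. Put $q(x)=\lfloor\delta^{-1}\log x\rfloor$ for $x>0$, and $q(0)=-\infty$. A *cell* is a vector

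$$a\in\{-\infty,0,1,\dots,q(M^{N-1})\}^N$$

with at least one entry equal to $0$. Its *box* is $\prod_n[e^{\delta a_n},e^{\delta(a_n+1)}]$, where $e^{-\infty}=0$. There are $O((\delta^{-1}\log M)^{N-1})$ cells. Every vector of $\widehat V$, divided by its smallest positive entry, lies in a box.

**Leaders.** Given a cell $a$ and $c\in\mathcal M^N$, give queue $n$ the score $\sigma_n=a_n+q(c_n)$. List the queues with finite scores in order of nonincreasing score. Stop just before the first drop of $3$ or more between consecutive scores, or at the end if there is no such drop. The queues listed form the set $S(a,c)$ of *leaders*. This set is empty only if all scores are $-\infty$. By construction,

$$
i\in S(a,c)\quad\Longrightarrow\quad\sigma_n-\sigma_i\le2N-2\ \text{ for all }n. \tag{10}
$$

For $\alpha$ in the box, $e^{\delta\sigma_n}\le\alpha_nc_n\le e^{\delta(\sigma_n+2)}$. Since $e^x\ge1+x$, every leader $j$ satisfies

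$$
\alpha_jc_j\ge\begin{cases}(1-2N\delta)\,\alpha_ic_i&\text{if }i\in S(a,c),\\ (1+\delta)\,\alpha_ic_i&\text{if }i\notin S(a,c).\end{cases} \tag{11}
$$

**Contests and classes.** A *contest* is a pair $(S,v)$ with $\varnothing\ne S\subseteq\mathcal N$ and $v\in\{1,\dots,M\}^S$. There are $D-1$ contests. Two contests $(S,v)$ and $(S,v')$ with the same set $S$ belong to the same *class* if $q(v_n)-q(v'_n)$ is constant on $S$.

At most $M(e^\delta-1)+1\le3M\delta$ integers in $[1,M]$ share a value of $q$. Within a class, one entry of $v$ fixes the values of $q$ at all other entries. A class therefore contains at most

$$T=\lceil M(3M\delta)^{N-1}\rceil$$

contests.

**Tables.** A *table* $p$ assigns to each contest $(S,v)$ a probability vector $p_{S,v}$ on $S$. It *agrees with $\nu$* on a class if $p_{S,v}$ is concentrated at $\nu_S(v)$ for every contest in that class. For a cell $a$, define the vector $R(a,p)$ by

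$$
R_j(a,p)=\sum_{c:\,j\in S(a,c)}w(c)\,c_j\,p_{S(a,c),\,c_{S(a,c)}}(j).
$$

This vector is linear in $p$. We impose the conditions

$$
\lambda\ge0,\qquad\alpha\cdot\lambda\le\alpha\cdot R(a,p)\quad\text{for every cell $a$ and every corner $\alpha$ of its box}. \tag{12}
$$

**Lemma 5.** If (12) holds for some table $p$, then $\lambda\in\Lambda$.

*Proof.* By linearity in $\alpha$, the inequality for $a$ holds throughout its box. An average is at most a maximum, so $\alpha\cdot R(a,p)\le h(\alpha)$. Since $h$ is positively homogeneous, part 3 of Theorem A applies. ∎

The next lemma is the main step.

**Lemma 6.** For every priority rule $\nu$, there is a set $\Gamma_\nu$ of at most

$$L=O\big(\min\{\log(\kappa M),\ \delta^{-1}\log M\}\big)$$

classes with the following property. If a table $p$ agrees with $\nu$ on all classes in $\Gamma_\nu$, then (12) holds for $\lambda=R^\nu$.

*Proof.* Put $\mu_i(c)=w(c)c_i$ if $\nu(c)=i$, and $\mu_i(c)=0$ otherwise. For a queue $i$, a cell $a$ with $a_i$ finite, and a class $\gamma$, define

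$$
B_i(a)=\mu_i\{c:\ i\notin S(a,c)\},
$$

$$
H_i(a,\gamma)=\mu_i\{c:\ i\in S(a,c),\ (S(a,c),c_{S(a,c)})\in\gamma\}.
$$

A class $\gamma$ with set $S\ni i$ is determined by $S$ and the integers $\Delta_j(\gamma)=q(v_i)-q(v_j)$ for $j\in S\setminus\{i\}$. If $H_i(a,\gamma)>0$, then $a$ is finite on $S$, and (10) gives

$$
|\Delta_j(\gamma)-(a_j-a_i)|\le2N-2\qquad(j\in S\setminus\{i\}). \tag{13}
$$

For given $i$ and $a$, at most $J=(8N)^N$ classes therefore have $H_i(a,\gamma)>0$.

Let $\Gamma_\nu$ consist of the classes $\gamma$ for which some pair $(i,a)$, called a *witness*, satisfies

$$
B_i(a)<2NJ\,H_i(a,\gamma). \tag{14}
$$

*Step 1: the other classes may be decided arbitrarily.* Let $p$ agree with $\nu$ on $\Gamma_\nu$, and let $\alpha$ lie in the box of $a$. Writing $S=S(a,c)$, we have

$$
\alpha\cdot R(a,p)-\alpha\cdot R^\nu=\sum_cw(c)\Big(\sum_{j\in S}p_{S,c_S}(j)\,\alpha_jc_j-\alpha_{\nu(c)}c_{\nu(c)}\Big).
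$$

Terms with $\alpha_{\nu(c)}c_{\nu(c)}=0$ are nonnegative. Consider any other term, and put $i=\nu(c)$. Then $a_i$ is finite and $S\ne\varnothing$. There are three cases.

- If $i\notin S$, the term is at least $\delta\alpha_i\mu_i(c)$, by (11).
- If $i\in S$ and the class of $(S,c_S)$ is in $\Gamma_\nu$, the term is zero, by (6).
- Otherwise, the term is at least $-2N\delta\alpha_i\mu_i(c)$, by (11).

For each $i$ with $a_i$ finite, the terms with $\nu(c)=i$ thus sum to at least

$$
\delta\alpha_i\Big(B_i(a)-2N\sum_{\gamma\notin\Gamma_\nu}H_i(a,\gamma)\Big).
$$

The last sum has at most $J$ nonzero terms, and each is at most $B_i(a)/(2NJ)$. The expression is therefore nonnegative, which proves (12).

*Step 2: grouping the classes of $\Gamma_\nu$.* Choose one witness for each class in $\Gamma_\nu$. There are at most $N2^N$ pairs $(i,S)$. It thus suffices to count the classes with a given set $S$ and a given witness queue $i$, and we consider only these from now on. If $S=\{i\}$, there is at most one, so assume $|S|\ge2$.

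Let $a^\gamma$ be the witness cell of $\gamma$, and put $H_\gamma=H_i(a^\gamma,\gamma)>0$. The *level* of $\gamma$ is the integer $\ell$ with $2^\ell\le H_\gamma<2^{\ell+1}$. For each level $\ell$ that occurs, define

$$
d_j(\ell)=\max\{a^\gamma_j-a^\gamma_i:\ \gamma\text{ has level at most }\ell\},\qquad j\in S\setminus\{i\}.
$$

Put two classes in the same group if their levels give the same vector $d(\ell)$.

We bound the number of groups in two ways. First, $H_\gamma$ lies between the smallest positive weight and $MD$ times the largest weight. Hence $O(\log(\kappa M))$ levels occur. Second, each $d_j(\ell)$ is a nondecreasing integer function of $\ell$ with absolute value at most $q(M^{N-1})$. Hence the vector $d(\ell)$ takes $O(\delta^{-1}\log M)$ values.

*Step 3: each group has $O(1)$ classes.* Fix a group, with vector $d$ and lowest level $\ell$. Every class $\gamma$ in the group has $H_\gamma\ge2^\ell$. By (13), it also has $\Delta_j(\gamma)\le d_j+2N-2$ for all $j$. At most $(4N)^{N-1}$ of these classes can satisfy $\Delta_j(\gamma)\ge d_j-(2N-2)$ for all $j$.

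It remains to count, for a fixed $j$, the classes in the group with

$$
\Delta_j(\gamma)<d_j-(2N-2). \tag{15}
$$

The maximum defining $d_j(\ell)$ is attained at the witness cell $a^*$ of a class of level at most $\ell$. By (14),

$$B_i(a^*)<2NJ\,2^{\ell+1}.$$

Suppose that $\gamma$ satisfies (15) and that $c$ is counted in $H_\gamma$. In the cell $a^*$, the scores of $c$ satisfy

$$\sigma_j-\sigma_i=d_j-\Delta_j(\gamma)>2N-2.$$

By (10), $i\notin S(a^*,c)$. Hence $c$ is counted in $B_i(a^*)$.

Different classes with set $S$ count disjoint sets of vectors $c$, since $c_S$ determines the class. Each class in the group satisfying (15) thus contributes at least $2^\ell$ to $B_i(a^*)$. There are therefore fewer than $4NJ$ such classes. The group has at most $(4N)^{N-1}+4N^2J$ members. ∎

We now compress the table, using the two-level hashing scheme of [15].

**Lemma 7.** There is a polytope $\mathcal T$ of tables with $\operatorname{xc}(\mathcal T)=O(LT\log^5M)$ that contains, for every rule $\nu$, a table agreeing with $\nu$ on $\Gamma_\nu$.

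*Proof.* We may take $L$ to be an integer with $1\le L\le D$. Put $s=\lceil\log_2L\rceil+2=O(\log M)$.

Consider a uniformly random map $f$ from the classes to $L$ *buckets*. The probability that some bucket receives $s$ or more classes of $\Gamma_\nu$ is at most

$$L\binom LsL^{-s}\le L/s!\le1/2.$$

There are $M^{O(1)}$ rules. By independent sampling and the union bound, there is a family $\mathcal F$ of $O(\log M)$ maps such that, for every $\nu$, some $f\in\mathcal F$ puts at most $s$ classes of $\Gamma_\nu$ in each bucket.

Next, a uniformly random map $g$ from the classes to $s^2$ *colors* is injective on a given set of at most $s$ classes with probability at least $1/2$. There are at most $D^s$ such sets. So there is a family $\mathcal G$ of $O(\log^2M)$ maps such that each of these sets is colored injectively by some $g\in\mathcal G$.

Number the contests within each class by distinct integers in $\{1,\dots,T\}$. Fix a nonempty set $Z$ of classes and $g\in\mathcal G$, and consider tables restricted to the contests of $Z$. Let $\mathcal T(Z,g)$ consist of those in which two contests receive the same probability vector whenever they have the same set $S$, the same number, and classes of the same color. This polytope is a linear image of a product of at most $2^Ns^2T$ simplices, each with at most $N$ vertices. Its extension complexity is thus $O(s^2T)$. Define

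$$
\mathcal T=\operatorname{conv}\bigcup_{f\in\mathcal F}\ \prod_{Z}\Big(\operatorname{conv}\bigcup_{g\in\mathcal G}\mathcal T(Z,g)\Big),
$$

where $Z$ ranges over the nonempty buckets of $f$. Every point of $\mathcal T$ is a table. By (4),

$$\operatorname{xc}(\mathcal T)=O(|\mathcal F|\,L\,|\mathcal G|\,s^2T)=O(LT\log^5M).$$

Given $\nu$, choose $f$ as above. For each bucket $Z$, choose $g$ injective on $Z\cap\Gamma_\nu$. No two contests from classes in $\Gamma_\nu$ are then forced to share a probability vector. All of them can therefore be decided according to $\nu$. ∎

**Theorem 2.** Fix $N\ge2$. For all $M\ge2$, all $K$ and every channel distribution,

$$
\operatorname{xc}(\Lambda)=O\big(M^{N/2}\,\log(\kappa M)\,\log^{N+3}M\big). \tag{16}
$$

If $N\ge3$, then regardless of $\kappa$,

$$
\operatorname{xc}(\Lambda)=O\big(M^{N/2+N/(4N-6)}\,\log^{N+3}M\big). \tag{17}
$$

*Proof.* Consider the set of $\lambda$ that satisfy (12) for some $p\in\mathcal T$. It is convex and down-closed. By Lemma 5 it lies in $\Lambda$, and by Lemmas 6 and 7 it contains every $R^\nu$. By Lemma 1, it equals $\Lambda$. Each box has at most $2^N$ corners, so

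$$
\operatorname{xc}(\Lambda)=O\big((\delta^{-1}\log M)^{N-1}+L\,M^N\delta^{N-1}\log^5M\big).
$$

For (16), take $\delta=M^{-N/(2N-2)}$ and use $L=O(\log(\kappa M))$. Both $\delta^{-(N-1)}$ and $M^N\delta^{N-1}$ then equal $M^{N/2}$.

For (17), take $\delta=M^{-N/(2N-3)}$ and use $L=O(\delta^{-1}\log M)$. Both $\delta^{-(N-1)}$ and $M^N\delta^{N-2}$ then equal $M^{N/2+N/(4N-6)}$.

In each case $\delta\in[1/M,1]$ for the stated values of $N$. ∎

For every fixed $N\ge4$, the exponent of $M$ in (17) is smaller than that of system (7). The two constructions together give a bound that is uniform in all parameters.

**Corollary 2.** For each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that, for all $N\ge2$, $M$, $K$ and $\pi$,

$$\operatorname{xc}(\Lambda)\le C_\varepsilon\,D^{1/2+\varepsilon}(1+\log\kappa).$$

The last factor can be omitted when $N\ge2/\varepsilon$.

*Proof.* If $N\ge2/\varepsilon$, then $N(M+2)\le2D^{\varepsilon/2}\log_2D$, and Theorem 1 applies. For the finitely many other values of $N$, use (16) when $M\ge2$ and Theorem 1 when $M=1$. ∎

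The dependence on $\kappa$ also disappears if a small loss of throughput is accepted.

**Corollary 3.** Fix $N\ge2$. For all $M\ge2$, every channel distribution and every $0<\varepsilon<1$, there is a polytope $\Lambda'$ with $(1-\varepsilon)\Lambda\subseteq\Lambda'\subseteq\Lambda$ and

$$\operatorname{xc}(\Lambda')=O\big(M^{N/2}\log(M/\varepsilon)\log^{N+3}M\big).$$

*Proof.* Put $\eta=\varepsilon/(MD)$. For $c\ne0$, let $\rho(c)=\min\{h(e_n):c_n>0\}$, and note that $w(c)\le\rho(c)$. Set to zero the weight of $c=0$ and every weight with $w(c)<\eta\rho(c)$. Let $\Lambda'$ be the resulting polytope.

Since $h(\alpha)\ge\alpha_nh(e_n)$ for all $n$, each deleted term of (2) is at most $\eta Mh(\alpha)$. There are at most $D$ such terms, which proves the inclusions.

Group the remaining vectors $c$ by the value of $\rho(c)$. There are at most $N$ groups, and the weights in each lie within a factor $1/\eta$ of one another. Apply (16) to each group and take the Minkowski sum. ∎

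### D. A Lower Bound on the Number of Conditions

Call a nonzero vector $c\in\mathcal M^N$ *primitive* if its entries have greatest common divisor $1$. Let $D_0$ be the number of primitive vectors, and put $h_c(\alpha)=\max_n\alpha_nc_n$.

**Lemma 8.** We have $D_0\ge\frac25D$, and the functions $h_c$ with $c$ primitive are linearly independent on $\mathbb R_+^N$.

*Proof.* A vector is primitive if its first two entries are coprime. Including $(0,1)$ and $(1,0)$, the count in the proof of Proposition 1 gives at least $2+M^2/2$ coprime pairs in $\mathcal M^2$. The first claim follows from

$$2+\tfrac12M^2-\tfrac25(M+1)^2=\tfrac1{10}(M-4)^2\ge0.$$

Suppose that $\sum_{c\in Z}\xi_ch_c=0$, where $Z$ is a nonempty set of primitive vectors and all $\xi_c\ne0$. Choose $i$ such that $c_i>0$ for some $c\in Z$. The vectors $c/c_i$ for such $c$ are distinct. Choose $c^*$ for which this vector is minimal in the entrywise order.

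Put $\alpha_i=1$, and $\alpha_n=(c^*_n/c^*_i+\varepsilon)^{-1}$ for $n\ne i$, with $\varepsilon>0$ small. Then $i$ is the only maximizer of $\alpha_nc_n^*$. For every other $c\in Z$, some $n$ has $\alpha_nc_n>\alpha_ic_i$. This follows from minimality if $c_i>0$, and from $c\ne0$ if $c_i=0$. The derivative of $\sum\xi_ch_c$ with respect to $\alpha_i$ at this point is therefore $\xi_{c^*}c^*_i\ne0$, a contradiction. ∎

**Theorem 3.** For all $N\ge2$ and $M,K\ge1$,

$$\operatorname{xc}(\Lambda)\ge\tfrac54\sqrt D-N$$

holds for every $\pi$ in an open dense set of full Lebesgue measure in the simplex of channel distributions.

*Proof.* By Lemma 8 and continuity, there are rational vectors $\alpha^1,\dots,\alpha^{D_0}\ge0$ for which the matrix $(h_c(\alpha^l))$, with $c$ primitive, is invertible.

Move probability from the zero channel matrix to the matrix whose first column is $c$ and whose other columns are zero. This adds a multiple of $h_c$ to $h$. Hence the affine map $\pi\mapsto(h(\alpha^l))_l$ sends the affine hull of the simplex onto $\mathbb R^{D_0}$. There are countably many nonzero rational polynomials, and each vanishes only on a null set. So for almost every $\pi$, the numbers $h(\alpha^l)$ are algebraically independent over $\mathbb Q$ and all weights are positive.

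Fix such a $\pi$ and a linear description of $\Lambda$ with $r$ inequalities. Since $\Lambda$ is full-dimensional, the equations place no restriction on $\lambda$ alone. They can thus be eliminated by solving for auxiliary variables. This leaves

$$\Lambda=\{\lambda:\ U\lambda+Wz\le b\text{ for some }z\}.$$

Let $d$ be the rank of $W$. Take the slacks of $d$ rows that are independent in $W$ as new auxiliary variables $z'\in\mathbb R^d$. The system becomes $z'\ge0$ together with $r-d$ inequalities in $(\lambda,z')$.

Each of these $r-d$ inequalities has $N+d+1$ coefficients. Unless all are zero, one of them can be scaled to $\pm1$. All coefficients therefore lie in a field generated over $\mathbb Q$ by at most

$$(r-d)(N+d)\le(r+N)^2/4$$

real numbers. A finite optimal value of a linear program lies in the field generated by its data. This field thus contains every $h(\alpha^l)$. Comparing transcendence degrees gives $D_0\le(r+N)^2/4$, and so

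$$r\ge2\sqrt{D_0}-N\ge\tfrac54\sqrt D-N.$$

Finally, the reduction above shows that a description with $r$ inequalities needs no equations and at most $r$ auxiliary variables. By the Tarski–Seidenberg theorem, the interior points of the simplex that violate the bound form a semialgebraic set. A semialgebraic null set has null closure. Removing that closure from the interior of the simplex leaves the required open dense set. ∎

In particular, the bound holds for some rational distributions arbitrarily close to the uniform one, and these have $\kappa\le2$. Thus (16) is optimal up to logarithmic factors, and the exponent $1/2$ in Corollary 2 cannot be lowered.

## V. Conclusions

We have replaced the inequalities of [1], [2] by the explicit system (7), which describes the same region and can be used directly as the constraints of (1). It has at most $N(M+2)\sqrt D$ inequalities for every channel distribution, while almost every distribution needs at least $\frac54\sqrt D-N$. For fixed $N$, a second construction attains $\sqrt D$ up to logarithmic factors in $M$ and $\kappa$.

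Two limitations remain. First, we count constraints and not nonzero coefficients. The constraint matrices can be dense, and we make no claim about running time. Second, the exact worst-case exponent is open when $N$ is fixed and $\kappa$ is unrestricted. For $N\ge3$, our results place the exponent of $M$ between $N/2$ and $N/2+N/(4N-6)$.
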